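\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\def\T{\intercal}
\def\E{\mathbb{E}}
\def\mR{\mathbb{R}}
\def\tr{\mathrm{tr}}
\def\Tr{\mathrm{Tr}}
\def\diag{\mathrm{diag}}
\def\Diag{\mathrm{Diag}}
\def\dist{\mathrm{dist}}
\def\row{\mathrm{row}}
\def\one{\mathbf{1}}
\def\cR{\mathcal{R}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\hS{\hat{\Sigma}}
\def\hP{\hat{\Psi}}
\def\hO{\hat{\Omega}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A phase transition for iterated Tyler estimation\\ in elliptical factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler's M-estimator removes the effect of heavy tails from an elliptical sample, but it does not exist when the dimension $d$ exceeds the sample size $n$. \citet{Xu2025} combined one Tyler step with the POET estimator and suggested alternating the two until convergence. We determine when this works. For any sufficiently smooth covariance regularizer, the alternating scheme acts near the oracle weights as multiplication by a single number, given by the degrees of freedom of the regularizer. For POET with $m\ll d$ pervasive factors this number is $2m/n$. Started from the spatial-sign covariance matrix, the scheme converges to a near-oracle estimator if $m/n$ has a limit below $1/2$, and is driven away from it if the limit exceeds $1/2$. A leverage correction restores convergence for every limit below one. We also find the sample size threshold for Tyler's factor likelihood when $d>n$. If $n\le m(2-m/d)$, it has no local maximum, for any data and any idiosyncratic structure. If $n$ exceeds this value by a fixed proportion and the factors are strong, the likelihood with spherical noise has a near-oracle local maximum with probability tending to one. No moment conditions are needed.

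{\it keywords}: Degrees of freedom; Factor model; High dimensional data; POET; Tyler's M-estimator.
\end{abstract}

\section{Introduction}
A covariance matrix of dimension $d$ cannot be estimated from $n<d$ observations without structural assumptions. For financial and genomic data, a natural structure consists of $m$ common factors and a sparse idiosyncratic part. The POET estimator of \citet{Fan2013} exploits it by keeping the leading $m$ principal components of the sample covariance matrix and thresholding the remainder.

Such data also tend to have heavy tails, which are often modeled by elliptical distributions. The standard tool is then the M-estimator of \citet{Tyler1987}. It is computed by repeatedly dividing each observation by its Mahalanobis length and recomputing the covariance matrix. For data in general position, the iteration converges to a unique shape when $n>d$ \citep{KentTyler1988}. Its accuracy and speed are by now well studied \citep{Zhang2016,Franks2020,Lau2025}. For $d>n$, existence can be restored by shrinking toward the identity \citep{Sun2014}. The resulting theory for sparse matrices \citep{Goes2020} assumes bounded eigenvalues, and so excludes pervasive factors.

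A second line of work puts the factor structure inside the robust estimator. \citet{Sun2016} proposed a Tyler iteration constrained to spiked matrices, and \citet{Yu2024} used a related scheme for subspace recovery. \citet{Fan2018} applied POET to robust pilot estimators, and \citet{Ding2024} normalized each observation by its idiosyncratic length. \citet{Xu2025} introduced POET-SS, which applies POET to the spatial-sign covariance matrix, and POET-TME, which adds one Tyler step and a second application of POET. Pilot-based Tyler updates have since been used for clustering \citep{FengZhuang2026} and two-sample testing \citep{Xu2026}.

In their Remark 1, \citet{Xu2025} suggest repeating the Tyler and POET steps until convergence, and report from simulations that little is gained after the first round. This raises a basic question: is there a Tyler estimator for factor models when $d>n$, and what replaces the condition $n>d$? The classical arguments do not apply, because POET is neither monotone nor continuous, and Tyler's likelihood is unbounded on every factor model once $d>n$. To our knowledge, no such threshold was known.

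In this paper, we show that the answer is two observations per factor when $m\ll d$. Theorem \ref{thm1} holds for a general regularizer and identifies the exact local rate of the iteration with its normalized degrees of freedom. Theorem \ref{thm2} treats the procedure of \citet{Xu2025}, including its thresholding and its starting point, and establishes a phase transition at $m=n/2$. Theorem \ref{thm3} removes the transition by a leverage correction. Theorems \ref{thm4} and \ref{thm5} show that the threshold for Tyler's factor likelihood is $n=m(2-m/d)$. The necessity half holds for every data set. Formally setting $m=d$ gives the classical threshold $n=d$.

Expanding the weight equation around oracle weights is an idea of \citet{Zhang2016}, also used by \citet{Goes2020}. They control the Jacobian through its explicit entries. We use instead the rotation invariance of a Gaussian sample, which makes the Jacobian nearly scalar whatever the regularizer. The mechanism of the instability, one unknown scale per observation, is related to the incidental parameter problem of \citet{Neyman1948}, and our correction is modeled on the deleted residuals of \citet{Allen1974}.

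Section 2 presents the general result, Section 3 treats POET, Section 4 treats the likelihood, and Section 5 concludes. The proofs are in the Appendix.

\textit{Notation:} We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm of a vector and the operator norm it induces. For a matrix $A$, $\|A\|_F$, $\|A\|_{\max}$ and $\|A\|_{\row}$ are the Frobenius norm, the largest absolute entry and the largest Euclidean norm of a row. Also, $s_j(A)$ is the $j$-th largest singular value, $\diag(A)$ is the vector of diagonal entries, $\Diag(v)$ is the diagonal matrix built from $v$, and $\circ$ is the entrywise product. The $e_i$ are coordinate vectors, and $\one$ is the vector of ones. We use $D$ for derivatives and $\Tr$ for the trace of a linear map on symmetric matrices. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ do not depend on $n,d,m$ and may change between lines. Finally, $a\prec b$ and $a=O_\prec(b)$ mean that w.h.p.\ $|a|\le(\log n)^Cb$, simultaneously over all indices involved.

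\section{Iterated Estimation based on a Generic Regularizer}
\subsection{The iteration for elliptical distributions}
We observe
\[
X_i=\xi_i\Sigma^{1/2}\omega_i,\qquad i=1,\ldots,n,
\]
where $\Sigma$ is positive definite, the $\omega_i$ are independent and uniform on the unit sphere of $\mR^d$, and the radii $\xi_i>0$ are arbitrary. The center is known and equal to zero. For i.i.d.\ elliptical data with unknown center, one may take differences of disjoint pairs, as in \citet{Goes2020}.

A \emph{regularizer} is a deterministic map $\cR$ that turns a sample covariance matrix into an estimator and satisfies $\cR(tS)=t\cR(S)$ for $t>0$. It defines Algorithm \ref{alg1}. When $\cR$ is POET, $\hS_0$ is POET-SS and $\hS_1$ is POET-TME.

\begin{algorithm}[ht]
\caption{Tyler's iteration with regularizer $\cR$}\label{alg1}
\begin{algorithmic}[1]
\State Set $S_0=\frac dn\sum_{i}X_iX_i^\T/\|X_i\|_2^2$.
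\State For $k=0,1,\ldots$, set $\hS_k=\cR(S_k)$ and $S_{k+1}=\frac dn\sum_iX_iX_i^\T/(X_i^\T\hS_k^{-1}X_i)$.
\State Report $d\hS_k/\tr(\hS_k)$.
\end{algorithmic}
\end{algorithm}

The algorithm ignores the lengths of the observations. In the analysis we may therefore replace $X_i$ by a positive multiple $Y_i$ such that the columns of $Y=(Y_1,\ldots,Y_n)$ are i.i.d.\ $N(0,\Sigma)$. For $r\in(0,\infty)^n$, define
\[
S(r)=\frac1n\sum_{i=1}^n\frac{Y_iY_i^\T}{r_i},\qquad \hS(r)=\cR\{S(r)\},\qquad \Phi_i(r)=\frac1dY_i^\T\hS(r)^{-1}Y_i .
\]
Then $S_k=S(r^{(k)})$, where $r^{(0)}_i=\|Y_i\|_2^2/d$ and $r^{(k+1)}=\Phi(r^{(k)})$. The choice $r=\one$ gives the \emph{oracle} $\hS(\one)$, which applies $\cR$ to the unobserved Gaussian sample.

We identify proportional vectors, so a fixed point satisfies $\Phi(r)\propto r$, and we put
\[
\dist(r,r')=\max_i\log(r_i/r_i')-\min_i\log(r_i/r_i').
\]
If $\dist(r,\one)\le\delta$, then a multiple of $S(r)$ lies between $S(\one)$ and $e^\delta S(\one)$ in the positive semidefinite order.

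\subsection{Degrees of freedom and the rate of the iteration}
For a symmetric $n\times n$ matrix $N$ near the identity, let
\[
\cF(N)=d^{-1}Y^\T\{\cR(YN^{-1}Y^\T/n)\}^{-1}Y,
\]
so that $\Phi(r)=\diag[\cF\{\Diag(r)\}]$.

\begin{assumption}\label{a1}
W.h.p., $\cF$ and its first two derivatives are continuous on $\{\|N-I\|_2\le c\}$ and bounded there by $C$, with the spectral norm on arguments and values. Moreover, $\tr\{\cF(I)\}\ge cn$ and $\|D\cF(I)[H]\|_F\le C\|H\|_F$ for all symmetric $H$.
\end{assumption}

Assumption \ref{a1} requires neither convexity nor a correctly specified model. It will be verified for the regularizers of Sections 3 and 4. The iteration is governed by
\begin{equation}\label{rho}
\hat\rho=\frac{2\,\Tr\{D\cF(I)\}}{(n+1)\,\tr\{\cF(I)\}} .
\end{equation}
To interpret this number, write $S=S(\one)$ and $\hO=\cR(S)^{-1}$. If $\cR$ is differentiable at $S$, then $D\cF(I)[H]=(nd)^{-1}Y^\T\hO\,D\cR(S)[YHY^\T]\,\hO Y$. Cyclicity of the trace gives
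\begin{equation}\label{df}
\hat\rho=\frac{2\,\mathrm{df}}{(n+1)\,\tr(\hO S)},\qquad
\mathrm{df}=\Tr\{A\mapsto D\cR(S)[S\hO A\hO S]\}.
\end{equation}
Thus df is a weighted divergence of $\cR$, in the spirit of \citet{Stein1981}. Gaussian likelihood fits have $\tr(\hO S)=d$, so for them $\hat\rho$ is essentially twice the degrees of freedom per entry of the data matrix.

\begin{theorem}\label{thm1}
Suppose that Assumption \ref{a1} holds and $\hat\rho$ converges in probability to a constant $\rho\ne1$. For every $\varepsilon>0$ there are constants $\delta,C>0$ such that the following holds w.h.p. The ball $\{r:\dist(r,\one)\le\delta\}$ contains exactly one fixed point $r^*$, and
\begin{equation}\label{near}
\dist(r^*,\one)\le C\sqrt{\log n/n}.
\end{equation}
Whenever $r,\Phi(r),\ldots,\Phi^{k-1}(r)$ lie in this ball,
\begin{equation}\label{rate}
C^{-1}(|\rho|-\varepsilon)_+^k\,\dist(r,r^*)\le\dist\{\Phi^k(r),r^*\}\le C(|\rho|+\varepsilon)^k\,\dist(r,r^*).
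\end{equation}
\end{theorem}

If $|\rho|<1$, the iteration therefore converges from every start within a fixed distance of the oracle weights. If $|\rho|>1$, the fixed point repels in every direction. Without regularization, $\mathrm{df}=d(d+1)/2$ and $\hat\rho=(d+1)/(n+1)$, so the condition $\hat\rho<1$ is exactly $n>d$.

\section{Iterated Estimation based on POET}
\subsection{The phase transition}
Let $\hat\Lambda$ and $\hat\Gamma$ collect the $m$ leading eigenvalues and eigenvectors of $S$, and put $R=S-\hat\Gamma\hat\Lambda\hat\Gamma^\T$. We use POET with hard thresholding of the residual correlations:
\begin{equation}\label{poet}
\cR(S)=\hat\Gamma\hat\Lambda\hat\Gamma^\T+\hP,\qquad
\hP_{ab}=\begin{cases}R_{ab},&|R_{ab}|\ge\tau(R_{aa}R_{bb})^{1/2},\\0,&\text{otherwise.}\end{cases}
\end{equation}
Set $\eta_n=\sqrt{\log d/n}+\sqrt{m/d}$.

\begin{assumption}\label{a2}
$\Sigma=BB^\T+\Psi$ with $B\in\mR^{d\times m}$, $1\le m<n\le d$ and $m/n\to\gamma\in[0,1)$. The eigenvalues of $B^\T B/d$ and of $\Psi$ lie in $[c,C]$, and $\|B\|_{\max}\le C$. Each row of $\Psi$ has at most $C$ nonzero entries, and $\|\Psi^{-1}\|_\infty\le C$.
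\end{assumption}

\begin{assumption}\label{a3}
$n^c\eta_n\le\tau\le1/2$, and $|\Psi_{ab}|\ge2\tau(\Psi_{aa}\Psi_{bb})^{1/2}$ whenever $\Psi_{ab}\ne0$.
\end{assumption}

Assumption \ref{a2} is the usual model with pervasive factors, except that their number may grow. Assumption \ref{a3} keeps the true correlations away from the discontinuity of the thresholding rule. It allows a constant $\tau$. For fixed $m$ it allows any $d\ge n$ with $\log d\le n^{1-c}$, while $\gamma>0$ requires $d\ge n^{1+c}$.

\begin{theorem}\label{thm2}
Let $\cR$ be given by \eqref{poet}, and let Assumptions \ref{a2} and \ref{a3} hold. Then $\dist(r^{(1)},\one)\prec\eta_n$. If $\gamma\ne1/2$, the conclusions of Theorem \ref{thm1} hold with $\rho=2\gamma$ and $\delta=c\tau$. With $r^*$ scaled to have geometric mean one, w.h.p.
\begin{equation}\label{oracle}
\|\hS(r^*)^{-1}-\hS(\one)^{-1}\|_2+m^{-1}\|\hS(r^*)-\hS(\one)\|_{\max}\le C\sqrt{\log n/n}.
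\end{equation}
Algorithm \ref{alg1} behaves as follows.
\begin{itemize}
\item[(i)] If $\gamma<1/2$, it converges. For each $\rho'\in(2\gamma,1)$, we have $\dist(r^{(k)},r^*)\prec(\rho')^k\eta_n$ for all $k\ge1$.
\item[(ii)] If $\gamma>1/2$, then w.h.p.\ $\dist(r^{(k)},\one)>c\tau$ for some $k\le C\log n$.
\end{itemize}
\end{theorem}

For fixed $m$, part (i) explains the simulations of \citet{Xu2025}. The iteration converges at a rate tending to zero, and the first round is already within the statistical error of the limit, up to logarithms. By \eqref{oracle}, the limit inherits the rates of Gaussian POET in the two displayed norms. In case (ii) the first round still has nearly oracle weights, but further rounds lose them. For constant $\tau$, the relative error of the weights grows from $o(1)$ to a constant.

\begin{remark}\rm
The first step needs its own analysis, because POET-SS is inconsistent under a fixed number of pervasive factors. For $\Sigma=I+\one\one^\T$, an off-diagonal entry of $d\Sigma/\tr(\Sigma)$ equals $1/2$. The same entry of $S_0$ tends to $\E\{z^2/(1+z^2)\}<1/2$, where $z\sim N(0,1)$. This conflicts with Theorem 1 of \citet{Xu2025}, whose Lemma 5 bounds a mean of squares by the square of the mean. We do not use their theorems. Theorem \ref{thm2} shows that their Tyler step removes this bias.
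\end{remark}

\subsection{A leverage correction}
The instability has a simple source. An observation with a larger weight pulls the fitted factor space toward itself. Its residual shrinks, so its next weight is larger still. To stop this feedback, write $S_k=n^{-1}\sum_i\tilde X_i\tilde X_i^\T$, where $\tilde X_i$ is the rescaled $X_i$, and let $h_i=n^{-1}\tilde X_i^\T\hat\Gamma\hat\Lambda^{-1}\hat\Gamma^\T\tilde X_i$ be its leverage. We replace the update in Algorithm \ref{alg1} by
\begin{equation}\label{press}
S_{k+1}=\frac dn\sum_{i=1}^n(1-h_i)^2\frac{X_iX_i^\T}{X_i^\T\hS_k^{-1}X_i}.
\end{equation}
In terms of $r$, this replaces $\Phi_i(r)$ by $\Phi_i(r)/\{1-h_i(r)\}^2$.

\begin{theorem}\label{thm3}
Let Assumptions \ref{a2} and \ref{a3} hold, with any $\gamma\in[0,1)$. The corrected iteration \eqref{press} satisfies the conclusions of Theorem \ref{thm1} with $\rho=0$ and $\delta=c\tau$, and its fixed point satisfies \eqref{oracle} w.h.p. Started from $S_0$, it obeys $\dist(r^{(k)},r^*)\prec(\rho')^k\eta_n$ for all $k\ge1$, for every fixed $\rho'\in(0,1)$.
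\end{theorem}

\section{Estimation based on Tyler's Factor Likelihood}
Up to a positive factor and an additive constant, the negative log-likelihood of the directions of the data is
\[
L(\Sigma)=\log\det\Sigma+\frac dn\sum_{i=1}^n\log(X_i^\T\Sigma^{-1}X_i/d).
\]
If $n<d$, then $L(I+tX_1X_1^\T)\le(1-d/n)\log t+O(1)\to-\infty$ as $t\to\infty$. The same happens with any positive definite matrix in place of $I$. A factor-structured Tyler estimator can thus only be a local minimizer. The next result says when even that is impossible.

\begin{theorem}\label{thm4}
Let $n<d$ and $1\le m<d$, and let $X_1,\ldots,X_n$ be any nonzero vectors in $\mR^d$. Let $\mathcal P$ be any set of positive definite matrices that is closed under multiplication by positive scalars. If $L$ has a local minimizer on $\{BB^\T+\Psi:B\in\mR^{d\times m},\Psi\in\mathcal P\}$, then
\[
nd\ge m(2d-m)+d-m .
\]
In particular, there is no local minimizer when $n\le m(2-m/d)$.
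\end{theorem}

The set $\mathcal P$ may describe spherical, diagonal, sparse or graphical noise. We show that the bound is asymptotically sharp for spherical noise, that is, on $\mathcal M=\{BB^\T+\sigma^2I:B\in\mR^{d\times m},\sigma>0\}$.

Let $S$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$ and rank above $m$. Let $\cR_m(S)$ keep the eigenvectors and the first $m$ eigenvalues, and replace the others by their mean $\sigma^2$. This matrix minimizes
\[
\ell_S(\Sigma)=\log\det\Sigma+\tr(\Sigma^{-1}S)
\]
over $\mathcal M$ \citep{Tipping1999}. Algorithm \ref{alg1} with $\cR_m$ is the spiked Tyler iteration of \citet{Sun2016}.

\begin{theorem}\label{thm5}
Let $1\le m<n<d$ and $\cR=\cR_m$.
\begin{itemize}
\item[(i)] Suppose that w.h.p.\ the eigenvalues of $S(\one)$ satisfy $\lambda_m\ge(1+c)\lambda_{m+1}$ and $n\lambda_{m+1}\le C\sum_{b>m}\lambda_b$. Then Assumption \ref{a1} holds, and
\begin{equation}\label{spike}
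\hat\rho=\frac1{nd}\bigg\{m^2+2\sum_{j\le m<b}\frac{\lambda_b}{\sigma^2}\,\frac{\lambda_j-\sigma^2}{\lambda_j-\lambda_b}\bigg\}+O_p(n^{-1}).
\end{equation}
If $\hat\rho\to\rho<1$ in probability, then w.h.p.\ the matrix $\hS(r^*)$ from Theorem \ref{thm1} is a local minimizer of $L$ on $\mathcal M$. If also $\|\Sigma\|_2\log n=o\{\tr(\Sigma)\}$, then w.h.p.\ Algorithm \ref{alg1} converges to it, up to scale.
\item[(ii)] Let $\Sigma=BB^\T+\Psi$, where $B\in\mR^{d\times m}$, $ns_m(B)^2/d\to\infty$, and the eigenvalues of $\Psi$ lie in $[c,C]$. If $m(2d-m)/(nd)\to\rho<1$, then the eigenvalue conditions in (i) hold and $\hat\rho\to\rho$ in probability.
\end{itemize}
\end{theorem}

Formula \eqref{spike} also covers factors of moderate strength, provided that the sample eigenvalues have a gap.

\section{Conclusion}
Whether a smooth covariance estimator can be made robust by Tyler's iteration is decided by its degrees of freedom. A factor model with $m\ll d$ has about $md$ of them, which leads to the requirement of two observations per factor. With fewer observations, the iterated POET-TME estimator is repelled from the oracle and Tyler's factor likelihood has no local maximum, but the leverage-corrected iteration still converges.

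We have not treated the critical case $\rho=1$, or described the orbit after it leaves the neighborhood of the oracle. Our convergence results also exclude an overestimated number of factors, for which the eigengap closes, and residual correlations close to the threshold.

\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the standard bounds for Gaussian singular values and the Hanson--Wright inequality \citep{Vershynin2018}, together with the following facts.
\begin{itemize}
\item If $O$ is Haar distributed on $SO(n)$ and $f$ is $a$-Lipschitz in the Frobenius norm, then $\mathbb P(|f-\E f|>t)\le2e^{-cnt^2/a^2}$. For smooth $f$, $\mathrm{var}(f)\le Cn^{-1}\E\|\nabla f\|_F^2$ \citep{Meckes2019}.
\item If $A$ has rank $m$ and $\|A'\|_2\le s_m(A)/4$, then the projections onto the leading $m$ left, or right, singular vectors of $A$ and $A+A'$ differ by at most $C\|A'\|_2/s_m(A)$ in spectral norm \citep{Wedin1972}.
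\end{itemize}
Throughout, $P_0=I-\one\one^\T/n$ and $K=Y^\T Y/n$. Logarithms and exponentials of vectors are taken entrywise.

\subsection{Useful Lemmas}
\begin{lemma}\label{l1}
Let $\cL$ be a linear map on symmetric $n\times n$ matrices with $\|\cL H\|_F\le C\|H\|_F$. Let $o_1,\ldots,o_n$ be the columns of a Haar matrix $O\in SO(n)$, and set $J_{ij}=\langle o_io_i^\T,\cL(o_jo_j^\T)\rangle$. Then w.h.p., uniformly in $\cL$,
\[
\Big\|P_0JP_0-\frac{2\,\Tr(\cL)}{n(n+1)}P_0\Big\|_2\le Cn^{-1/4}\log n .
\]
\end{lemma}
\begin{proof}
Let $\ell$ be the normalized trace of the compression of $\cL$ to traceless matrices. It differs from $2\Tr(\cL)/\{n(n+1)\}$ by $O(n^{-2})$. Put $\cL_0=\cL-\ell\,\mathrm{id}$ and $\Delta=P_0JP_0-\ell P_0$. For fixed $u,v$ in the Euclidean unit ball,
\[
u^\T\Delta v=\big\langle O\Diag(P_0u)O^\T,\ \cL_0\{O\Diag(P_0v)O^\T\}\big\rangle .
\]
For $n\ge3$, conjugation acts absolutely irreducibly on traceless symmetric matrices, so this variable has mean zero by Schur's lemma. Its Lipschitz constant in $O$ is at most $C(\|u\|_\infty+\|v\|_\infty)$.

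First take $u,v$ in the symmetric convex body $\mathcal B=\{\|u\|_2\le1,\|u\|_\infty\le n^{-1/4}\}$. It has a $1/4$-net, in its own norm, with at most $9^n$ points. The supremum of $|u^\T\Delta v|$ over $\mathcal B^2$ is at most twice its maximum over pairs from the net. Concentration and a union bound show that it is at most $Cn^{-1/4}$ w.h.p.

Next we bound the entries. Taking $u=v=e_i$ gives $\max_i|\Delta_{ii}|\le C\sqrt{\log n/n}$ w.h.p. With $\pi_i=o_io_i^\T-I/n$, we have $\Delta_{ij}=\langle\pi_i,\cL_0\pi_j\rangle$. For $i\ne j$, $\E(\pi_i\mid o_j)=-\pi_j/(n-1)$. Given $o_j$, the entry $\Delta_{ij}$ is therefore $O(1/n)$ plus $g^\T Ag/\|g\|_2^2$, where $g$ is standard Gaussian on $o_j^\perp$ and $A$ is traceless on that space with $\|A\|_F\le C$. Hence $\max_{i\ne j}|\Delta_{ij}|\le C\log n/n$ w.h.p. All rows and columns of $\Delta$ then have Euclidean norm at most $Cn^{-1/2}\log n$.

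Every unit vector is the sum of an element of $\mathcal B$ and a vector of $\ell_1$ norm at most $n^{1/4}$. Combining the two bounds proves the lemma.
\end{proof}

Call a random map $T$, defined near zero in $\one^\perp$ and with values in $\one^\perp$, \emph{nearly scalar with ratio $\hat\rho$} if w.h.p.\ the following hold:
\begin{itemize}
\item[(a)] $\|T(0)\|_\infty\le C\sqrt{\log n/n}$ and $|\hat\rho|\le C$;
\item[(b)] $DT$ and $D^2T$ are bounded by $C$ in the norm $\|\cdot\|_\infty$ on $\{\|\theta\|_\infty\le c\}$;
\item[(c)] $\|DT(0)-\hat\rho\,\mathrm{id}\|_2\le Cn^{-1/4}\log n$.
\end{itemize}
A fixed linear combination of nearly scalar maps is nearly scalar, with the same combination of their ratios.

\begin{lemma}\label{l2}
Let $\cH=\cH_Y$ be a map with symmetric matrix values that satisfies the conditions of Assumption \ref{a1}, and suppose that $\cH_{YO}(N)=O^\T\cH_Y(ONO^\T)O$ for $O\in SO(n)$. Put $\varphi(\theta)=\log\diag[\cH\{\Diag(e^\theta)\}]$, and define $\hat\rho_\cH$ by \eqref{rho} with $\cH$ in place of $\cF$. Then $T_\cH=P_0\varphi$ is nearly scalar with ratio $\hat\rho_\cH$, and $\partial_1\varphi_1(0)=\hat\rho_\cH+o_p(1)$.
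\end{lemma}
\begin{proof}
Replace $Y$ by $YO$ with an independent Haar matrix $O$. This changes neither the law of the data, nor $\hat\rho_\cH$, nor the event in Assumption \ref{a1}. Condition on $Y$ in that event, and put $\bar h=\tr\{\cH_Y(I)\}/n\ge c$. By concentration, all the numbers $o_i^\T\cH_Y(I)o_i$ are w.h.p.\ within $C\sqrt{\log n/n}$ of $\bar h$. Together with the Frobenius bound on $D\cH_Y(I)$, this gives (a). The diagonal entries then stay above $\bar h/2$ on a ball of constant radius, and the chain rule gives (b).

Let $J$ be the matrix of Lemma \ref{l1} for $\cL=D\cH_Y(I)$. Then $\|J\|_2\le C$, and $D\varphi(0)$ is obtained by dividing row $i$ of $J$ by $o_i^\T\cH_Y(I)o_i$. Thus $\|D\varphi(0)-J/\bar h\|_2\le C\sqrt{\log n/n}$, and Lemma \ref{l1} gives (c). The last claim follows from $|J_{11}-(P_0JP_0)_{11}|\le2\|J\|_2/\sqrt n$.
\end{proof}

\begin{lemma}\label{l3}
Let $\Phi$ be homogeneous of degree one, and let $T(\theta)=P_0\log\Phi(e^\theta)$ be nearly scalar with ratio $\hat\rho\to\rho\ne1$ in probability. Then $\Phi$ satisfies the conclusions of Theorem \ref{thm1}.
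\end{lemma}
\begin{proof}
We may assume that $\varepsilon\le|1-\rho|/2$. Put $a=\varepsilon/3$ and $\Delta=DT(0)-\hat\rho\,\mathrm{id}$. W.h.p.\ $|\hat\rho-\rho|\le a$, $\|\Delta\|_\infty\le C$, and $\|\Delta^3\|_\infty\le\sqrt n\|\Delta\|_2^3\le a^3$. On $\one^\perp$ define
\[
\|v\|_*=\|v\|_\infty+a^{-1}\|\Delta v\|_\infty+a^{-2}\|\Delta^2v\|_\infty .
\]
Then $\|\Delta v\|_*\le a\|v\|_*$. Also, $\|v\|_*$ is equivalent to $\|v\|_\infty$, and hence to $\dist(e^v,\one)$, with constants independent of $n$.

By (b), there is a constant $\delta$ such that $DT(\theta)-DT(0)$ has norm at most $a$, with respect to $\|\cdot\|_*$, on the convex set $\{\dist(e^\theta,\one)\le\delta\}$. On this set,
\begin{equation}\label{lip}
\|T(\theta)-T(\theta')-\rho(\theta-\theta')\|_*\le\varepsilon\|\theta-\theta'\|_* .
\end{equation}
The map $\theta\mapsto\{T(\theta)-\rho\theta\}/(1-\rho)$ has the same fixed points as $T$. It is $1/2$-Lipschitz on this set and preserves the ball of radius $2\|T(0)\|_*/|1-\rho|$ around zero. This proves existence, uniqueness and \eqref{near}. Iterating \eqref{lip} with $\theta'$ equal to the fixed point gives \eqref{rate}.
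\end{proof}

Call a matrix-valued function of a complex symmetric matrix $N$ \emph{tame} if it is holomorphic with spectral norm at most $C$ on $\{\|N-I\|_2<c\}$, and its derivative at $I$ in any direction $H$ has Frobenius norm at most $C\|H\|_F$. By Cauchy's estimates, a bounded holomorphic function has bounded first and second derivatives on half the ball. Sums, products and transposes of tame functions are tame. After shrinking $c$, so is the inverse of a tame function whose inverse at $I$ is bounded. If $A$ is tame and $n\times n$, then $n^{-1}\tr(A)I_n$ is tame.

\begin{lemma}\label{l4}
Suppose that exactly $m$ eigenvalues of $K$ exceed $z_0>0$, and that $\|z(zI-K)^{-1}\|_2\le C$ for $|z|=z_0$. Then
\[
\cC_j(N)=\frac1{2\pi\mathrm i}\oint_{|z|=z_0}(z/z_0)^j(zN-K)^{-1}\,dz,\qquad j=0,1,
\]
are tame. For real $N$ near $I$, let $\Pi$ project onto the leading $m$ eigenvectors of $\tilde K=N^{-1/2}KN^{-1/2}$. Then $\cC_j(N)=N^{-1/2}(\tilde K/z_0)^j(I-\Pi)N^{-1/2}$.
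\end{lemma}
\begin{proof}
Tameness follows from the Neumann series in
\begin{equation}\label{neu}
(zN-K)^{-1}=(zI-K)^{-1}\{I+(N-I)z(zI-K)^{-1}\}^{-1}.
\end{equation}
For real $N$ in the ball, no eigenvalue of $\tilde K$ lies on the circle, so exactly $m$ lie outside it. The formula follows from the residue theorem.
\end{proof}

For $\Sigma=BB^\T+\Psi$, write $Y=BF+U$. Here $F=(f_1,\ldots,f_n)$ is a standard Gaussian $m\times n$ matrix, and $U$ is independent of $F$ with i.i.d.\ $N(0,\Psi)$ columns. Let $P_B$ project onto the column space of $B$. Under Assumptions \ref{a2} and \ref{a3}, we have $\eta_n\le n^{-c}$ and, w.h.p.,
\begin{equation}\label{event}
\|U\|_2\le C\sqrt d,\quad \|U\|_\row+\|P_BU\|_2\le C\sqrt n,\quad c\sqrt n\le s_m(F)\le\|F\|_2\le C\sqrt n .
\end{equation}
Let $M$ be the indicator matrix of the support of $\Psi$. Let $\cR^\circ$ be the regularizer \eqref{poet} with $\hP$ replaced by $M\circ R$.

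\begin{lemma}\label{l5}
Let Assumptions \ref{a2} and \ref{a3} hold. Let $\bar r$ be a function of $F$ with $\max_i\bar r_i/\min_i\bar r_i\prec1$, and let $r_i/\bar r_i-1\prec n^{-1/2}$. With $\bar N=\Diag(\bar r)$, let $P_F$ project onto the row space of $F\bar N^{-1/2}$, and put
\[
Q=\bar N^{-1/2}(I-P_F)\bar N^{1/2},\qquad \beta=n^{-1}\tr\{\bar N^{-1}(I-P_F)\}.
\]
Then the residual matrix $R$ of $S(r)$ satisfies $\|R/\beta-\Psi\|_{\max}\prec\eta_n$, and w.h.p.\ $\cR$ and $\cR^\circ$ agree at $S(r)$. Moreover,
\[
\beta\Phi_i(r)=\|Qe_i\|_2^2+O_\prec(\eta_n),\qquad h_i(r)=(P_F)_{ii}+O_\prec(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
By homogeneity, we may take $\min_i\bar r_i=1$. Then $\|Q\|_2$, $\beta$ and $1/\beta$ are $O_\prec(1)$. Let $N=\Diag(r)$, and let a tilde denote right multiplication by $N^{-1/2}$. Let $\hat P$ and $\Pi$ project onto the leading $m$ left and right singular vectors of $\tilde Y$. The residuals are $E=(I-\hat P)Y$, and
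\[
\tilde E=\tilde Y(I-\Pi)=(I-\hat P)\tilde Y(I-\Pi),\qquad R=\tilde E\tilde E^\T/n,\qquad h_i(r)=\Pi_{ii}.
\]
By \eqref{event}, the nonzero singular values of $B\tilde F$ are of order $\sqrt{nd}$ up to logarithms, while $\|\tilde U\|_2\prec\sqrt d$. Wedin's bound, applied to $\tilde Y$ and to $\tilde F$, gives
\[
\|\hat P-P_B\|_2+\|\Pi-P_F\|_2\prec n^{-1/2}.
\]
This proves the claim about $h_i$. It also gives $\|(I-\hat P)B\|_2\prec\sqrt{d/n}$ and $\|\tilde F(I-\Pi)\|_2\prec1$. Therefore
\begin{equation}\label{res}
\|E-(I-P_B)UQ\|_2\prec\sqrt{d/n}.
\end{equation}

\emph{Rows.} Multiply $\tilde E=B\tilde F(I-\Pi)+\tilde U(I-\Pi)$ on the left by $P_B$. By \eqref{event} and \eqref{res}, $\|B\tilde F(I-\Pi)\|_2\prec\sqrt n+\sqrt{d/n}$, so that $\|\tilde F(I-\Pi)\|_2\prec\sqrt{n/d}+n^{-1/2}$. Since $\|B\|_\row\le C\sqrt m$, the same decomposition gives $\|E-UQ\|_\row\prec\sqrt n\,\eta_n$. Given $F$, the Hanson--Wright inequality yields
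\[
\|UQ\bar N^{-1}Q^\T U^\T/n-\beta\Psi\|_{\max}\prec\sqrt{\log d/n}.
\]
The bound on $R$ follows. By Assumption \ref{a3}, thresholding selects exactly the support of $\Psi$. Hence $\|\hP/\beta-\Psi\|_\infty\prec\eta_n$, and $\hP$ is positive definite w.h.p.

\emph{Columns.} Given $F$, the vector $UQe_i$ is $N(0,\|Qe_i\|_2^2\Psi)$. Thus $\|P_BUQe_i\|_2$ and $\|P_B\Psi^{-1}UQe_i\|_2$ are $O_\prec(\sqrt m)$. By \eqref{res}, the column $E_i=Ee_i$ satisfies $\|E_i-UQe_i\|_2\prec\sqrt d\,\eta_n$. It follows that
\begin{equation}\label{col}
d^{-1}\beta E_i^\T\hP^{-1}E_i=\|Qe_i\|_2^2+O_\prec(\eta_n),\qquad \|\hat P\hP^{-1}E_i\|_2\prec\sqrt d\,\eta_n .
\end{equation}
With $\hat B=\hat\Gamma\hat\Lambda^{1/2}$, we have
\[
d\,\Phi_i(r)=\min_g\{\|g\|_2^2+(Y_i-\hat Bg)^\T\hP^{-1}(Y_i-\hat Bg)\}.
\]
Choose $g$ with $Y_i-\hat Bg=E_i$. Then $\|g\|_2^2\le\|Y_i\|_2^2/s_m(\hat B)^2\prec m$, which gives the upper bound $E_i^\T\hP^{-1}E_i+O_\prec(m)$. Dropping $\|g\|_2^2$ and minimizing gives the lower bound $E_i^\T\hP^{-1}E_i-\|\hP\|_2\|\hat P\hP^{-1}E_i\|_2^2$. Now apply \eqref{col}.
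\end{proof}

\begin{lemma}\label{l6}
Under Assumptions \ref{a2} and \ref{a3}, $\cR^\circ$ satisfies Assumption \ref{a1}. W.h.p.\ Lemma \ref{l4} applies with a deterministic $z_0$, and on a ball of constant radius the residual matrix $R(N)$ and the estimated precision matrix $\hO(N)$ satisfy
\begin{equation}\label{stable}
\|R(N)-R(I)\|_{\max}+\|\hO(N)-\hO(I)\|_2\le C\|N-I\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
We work on \eqref{event}. Call a $d\times n$ matrix $V$ \emph{flat} if $\|V\|_2\le C\sqrt d$ and $\|V\|_\row\le C\sqrt n$. Right multiplication by a matrix of bounded spectral norm preserves flatness.

\emph{Step I. The idiosyncratic part.} The leading $m$ eigenvalues of $K$ lie in $[cd,Cd]$, and the others are at most $C_1d/n$. So Lemma \ref{l4} applies with $z_0=2C_1d/n$. Let $O_1$ hold the leading $m$ eigenvectors of $K$, and put $\Pi_1=O_1O_1^\T$. Wedin's bound gives $\|F(I-\Pi_1)\|_2\le C$, so $Y(I-\Pi_1)$ is flat. We also have
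\[
\|Y\|_2\le C\sqrt{nd},\qquad \|Y\|_\row\le C\sqrt{nm},\qquad \|\Pi_1z(zI-K)^{-1}\|_2\le C/n\quad(|z|=z_0).
\]
Hence $zY(zI-K)^{-1}$ is flat on the circle. By \eqref{neu}, $E(N)=Y\cC_0(N)N$ is flat on a complex ball, and $E/\sqrt d$ is tame. For real $N$, $E(N)$ is the matrix of residuals.

Consequently, $R(N)=EN^{-1}E^\T/n$ is holomorphic with bounded entries, and $\hP(N)=M\circ R(N)$ has bounded spectral norm. Lemma \ref{l5} with $r=\bar r=\one$ gives $\|\hP(I)-(1-m/n)\Psi\|_\infty\to0$ and $\tr\{\cF(I)\}/n\to1$ in probability. So $\|\hP(I)^{-1}\|_\infty\le C$, and $\hP(N)^{-1}$ is bounded and holomorphic on a smaller ball.

\emph{Step II. The factor part.} Define the tame functions
\[
Z=I-\cC_0N,\qquad G=YZO_1/\sqrt{nd},\qquad W=(O_1^\T ZO_1)^{-1}O_1^\T Z,\qquad A=WN^{-1}W^\T .
\]
At $N=I$, we have $O_1^\T ZO_1=A=I_m$, and the eigenvalues of $G^\T G$ lie in $[c,C]$. For real $N$, $Z$ has rank $m$, so $Z=ZO_1W$. Thus $Y=E+\sqrt{nd}\,GW$, and the estimator equals $dGAG^\T+\hP$. Put $\Xi=(A^{-1}/d+G^\T\hP^{-1}G)^{-1}$. The Woodbury identity gives
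\[
\hO=\hP^{-1}-\hP^{-1}G\Xi G^\T\hP^{-1},\qquad \Theta:=d\,\hO G=\hP^{-1}G\Xi A^{-1},
\]
and hence
\[
\cF=\frac{E^\T\hO E}{d}+\frac{\sqrt n}{d^{3/2}}(E^\T\Theta W+W^\T\Theta^\T E)+\frac ndW^\T G^\T\Theta W .
\]
These expressions are bounded and holomorphic on a complex ball of constant radius. Cauchy's estimates give \eqref{stable} and the spectral norm bounds in Assumption \ref{a1}.

\emph{Step III. The Frobenius bound.} If $\hP$ is frozen at $\hP(I)$, the expression for $\cF$ is tame. The remaining part of $D\cF(I)[H]$ is $-V^\T\dot\Psi V/d$, where $V=\hO(I)Y$ and $\dot\Psi=D\hP(I)[H]$. At $N=I$,
\[
V=\hP^{-1}(E-G\Xi G^\T\hP^{-1}E)+\sqrt{n/d}\,\Theta W .
\]
This matrix is flat, because $\|G\|_\row\le C\sqrt{m/d}$ and $\|\hP^{-1}\|_\infty\le C$.

The row sums of $M$ are bounded, so $\|M\circ(V_1V_2^\T)\|_F\le C\|V_1\|_F\|V_2\|_\row$ for all $V_1,V_2$. Applying this to $\dot\Psi=M\circ(\dot EE^\T+E\dot E^\T-EHE^\T)/n$ gives $\|\dot\Psi\|_F\le C\sqrt{d/n}\,\|H\|_F$. Applying it again, for any $H'$ with $\|H'\|_F=1$,
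\[
|\langle H',V^\T\dot\Psi V\rangle|=|\langle M\circ(VH'V^\T),\dot\Psi\rangle|\le C\sqrt{dn}\,\|\dot\Psi\|_F\le Cd\|H\|_F .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
By definition, $\cF_{YO}(N)=O^\T\cF_Y(ONO^\T)O$. Apply Lemmas \ref{l2} and \ref{l3}.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
By Lemma \ref{l5} at $r=\one$, \eqref{stable} and Assumption \ref{a3}, w.h.p.\ $\cR$ and $\cR^\circ$ agree at every $S(r)$ with $\dist(r,\one)\le c\tau$. Let $\cF$ and $\hat\rho$ refer to $\cR^\circ$. By Lemmas \ref{l2} and \ref{l6}, $T=T_\cF$ is nearly scalar.

The unweighted factor leverages $p_i=f_i^\T(FF^\T)^{-1}f_i$ are the diagonal entries of a Haar projection of rank $m$. By concentration and \eqref{event}, $p_i-m/n\prec n^{-1/2}$ and $p_i\prec m/n$.

\medskip\noindent\textbf{\emph{Step I. Show that $\hat\rho\to2\gamma$.}}
Take $r=\bar r=(e^u,1,\ldots,1)$ in Lemma \ref{l5}, with $u$ fixed. Let $F_-$ be $F$ without its first column, and put $q=f_1^\T(F_-F_-^\T)^{-1}f_1=p_1/(1-p_1)$. Then $q\to\gamma/(1-\gamma)$ in probability. The Sherman--Morrison formula gives
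\begin{equation}\label{sm}
1-(P_F)_{11}=\frac1{1+qe^{-u}},\qquad \|Qe_1\|_2^2=\frac{1+q}{(1+qe^{-u})^2},
\end{equation}
and $\beta=1-m/n+O(1/n)$. Hence, in probability,
\[
\log\Phi_1(e^u,1,\ldots,1)-\log\Phi_1(\one)\to-2\log(1-\gamma+\gamma e^{-u}).
\]
For $\cR^\circ$, the left side has a bounded second derivative near $u=0$ w.h.p. Its derivative at zero therefore converges to that of the right side, which is $2\gamma$. By the last claim of Lemma \ref{l2}, $\hat\rho\to2\gamma$.

For $\gamma\ne1/2$, Theorem \ref{thm1} now applies to $\cR^\circ$, and so to $\cR$ on the ball of radius $c\tau$. The bound \eqref{oracle} follows from \eqref{near} and \eqref{stable}, because $\hS=S-R+M\circ R$ and $\|S(r^*)-S(\one)\|_{\max}\le Cm\|\log r^*\|_\infty$.

\medskip\noindent\textbf{\emph{Step II. The first iterate and part (i).}}
Put $\bar r_i=\{\|Bf_i\|_2^2+\tr(\Psi)\}/d$. Conditioning on $F$ gives $r_i^{(0)}/\bar r_i-1\prec d^{-1/2}$. Moreover, $\bar r_i\ge c$, $\E\bar r_i\asymp m$ and $\bar r_i-\E\bar r_i\prec\sqrt m$. These facts imply $m/\bar r_i\prec1$: use concentration if $m$ exceeds a large power of $\log n$, and $\bar r_i\ge c$ otherwise. So $a=\max_i\bar r_i/\min_i\bar r_i$ satisfies $a-1\prec m^{-1/2}$, and Lemma \ref{l5} applies.

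With $A=F\bar N^{-1}F^\T$,
\[
\|Qe_i\|_2^2=1-2(P_F)_{ii}+f_i^\T A^{-1}F\bar N^{-2}F^\T A^{-1}f_i,\qquad (P_F)_{ii}=f_i^\T A^{-1}f_i/\bar r_i .
\]
Both quadratic forms lie between $p_i/a$ and $ap_i$, so both equal $m/n+O_\prec(n^{-1/2})$. Therefore
\begin{equation}\label{first}
\beta\Phi_i(r^{(0)})=1-m/n+O_\prec(\eta_n),\qquad h_i(r^{(0)})=m/n+O_\prec(n^{-1/2}).
\end{equation}
This proves $\dist(r^{(1)},\one)\prec\eta_n$. If $\gamma<1/2$, apply \eqref{rate} with $r=r^{(1)}$ and $\varepsilon=\rho'-2\gamma$. Since $\eta_n\le n^{-c}\tau$, induction shows that the orbit never leaves the ball. This proves (i).

\medskip\noindent\textbf{\emph{Step III. Part (ii).}}
Let $\gamma>1/2$. We show that the start is not too close to $r^*$. Put $\bar k=\tr(K)/n$ and $\bar f=\tr\{\cF(I)\}/n$. Since $m\asymp n$, $K/\bar k$ is bounded w.h.p. The rotation argument of Lemma \ref{l2} shows that $\theta^{(0)}=P_0\log\diag(K)$, which represents $r^{(0)}$, satisfies $\|\theta^{(0)}\|_\infty\prec n^{-1/2}$. In particular, $r^{(0)}$ lies in the ball. Properties (b) and (c), and expansion of the logarithm, give
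\[
\|T(\theta^{(0)})-\theta^{(0)}-\diag(A_0)\|_2=o_p(1),\qquad A_0=\{\cF(I)/\bar f-I\}+(\hat\rho-1)(K/\bar k-I).
\]
The matrix $A_0$ is traceless and bounded. Let $\Pi_1$ be as in the proof of Lemma \ref{l6}. We have $\tr(K\Pi_1)/\tr(K)\to1$ and
\[
0\le\tr\{\cF(I)\Pi_1\}=(n/d)\,\tr(\hO\hat\Gamma\hat\Lambda\hat\Gamma^\T)\le nm/d=o(n).
\]
Thus $n^{-1}\tr(A_0\Pi_1)\to-\gamma+(2\gamma-1)(1-\gamma)\le-1/2$, and $\|A_0\|_F^2\ge cn$ w.h.p.

Replacing $Y$ by $YO$ turns $A_0$ into $O^\T A_0O$. Given $Y$, the variable $\zeta=\|\diag(O^\T A_0O)\|_2^2$ has mean $2\|A_0\|_F^2/(n+2)$, and $\|\nabla\zeta\|_F^2\le C\zeta$. Its variance is therefore $O(1/n)$. It follows that w.h.p.\ $\|T(\theta^{(0)})-\theta^{(0)}\|_\infty\ge cn^{-1/2}$. As $T$ is Lipschitz, $\dist(r^{(0)},r^*)\ge cn^{-1/2}$. The lower bound in \eqref{rate}, with $2\gamma-\varepsilon>1$, forces the orbit out of the ball within $C\log n$ steps.
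\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
As before, we work with $\cR^\circ$ on the ball of radius $c\tau$. By Lemma \ref{l4}, $1-h_i(r)=r_i[\cC_0\{\Diag(r)\}]_{ii}$. In logarithmic coordinates, the corrected map is thus $T_\cF-2(\mathrm{id}+T_{\cC_0})$. The map $\cC_0$ is tame, transforms under rotations as required in Lemma \ref{l2}, and has $\tr\{\cC_0(I)\}=n-m$. So the corrected map is nearly scalar, with ratio $\hat\rho-2(1+\hat\rho_{\cC_0})$.

By Lemma \ref{l5} and \eqref{sm}, in probability,
\[
\log\{1-h_1(e^u,1,\ldots,1)\}-\log\{1-h_1(\one)\}\to-\log(1-\gamma+\gamma e^{-u}).
\]
As in Step I above, this gives $1+\hat\rho_{\cC_0}\to\gamma$. The ratio therefore tends to $2\gamma-2\gamma=0$, and Lemma \ref{l3} applies. By \eqref{first}, the first corrected iterate is within $O_\prec(\eta_n)$ of $\one$. Convergence and \eqref{oracle} follow as in the proof of Theorem \ref{thm2}.
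\end{proof}

\subsection{Proof of Theorem \ref{thm4}}
We record two facts, which are also used in the next proof. For weights $w_i>0$, let $S_w=n^{-1}\sum_iw_iX_iX_i^\T$. The inequality $\log t\le t-1$ gives
\begin{equation}\label{mm}
L(\Sigma)\le\ell_{S_w}(\Sigma)-d-\frac dn\sum_i\log w_i,
\end{equation}
with equality if and only if $w_iX_i^\T\Sigma^{-1}X_i=d$ for all $i$.

Next, suppose that $\lambda_m>\lambda_{m+1}$, and work in an eigenbasis of $S$. Use $j,j'$ for indices up to $m$ and $b,b'$ for the others. First order perturbation of the leading spectral projection shows that $\dot\Sigma=D\cR_m(S)[A]$ has entries
\begin{equation}\label{der}
\dot\Sigma_{jj'}=A_{jj'},\qquad \dot\Sigma_{jb}=\kappa_{jb}A_{jb},\qquad \dot\Sigma_{bb'}=\frac{\delta_{bb'}}{d-m}\sum_{l>m}A_{ll},\qquad \kappa_{jb}=\frac{\lambda_j-\sigma^2}{\lambda_j-\lambda_b}.
\end{equation}

\begin{proof}
A local minimizer $BB^\T+\Psi$ is also one on the subset $\{B'B'^\T+\sigma^2\Psi\}$. After multiplying the data by $\Psi^{-1/2}$, it suffices to consider a local minimizer $\Sigma$ on $\mathcal M$. Rescale the observations so that $X_i^\T\Sigma^{-1}X_i=d$, and put $S=n^{-1}\sum_iX_iX_i^\T$. By \eqref{mm} with $w=\one$, $\Sigma$ is a local minimizer of $\ell_S$ on $\mathcal M$.

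\medskip\noindent\textbf{\emph{Step I. Show that $\Sigma=\cR_m(S)$ and $\lambda_m>\lambda_{m+1}$.}}
The set $\mathcal M$ is invariant under rotations, so stationarity implies that $\Sigma$ commutes with $S$. Let $\mu_l$ and $\lambda_l$ be their eigenvalues in a common basis. Rotating $\Sigma$ by an angle $t$ in the $(k,l)$ plane changes $\ell_S$ by $(\mu_l^{-1}-\mu_k^{-1})(\lambda_k-\lambda_l)\sin^2t$. Both sequences can therefore be taken to be nonincreasing.

Let $p\le m$ be the number of $\mu_l$ above the smallest one, $\sigma^2$. Varying the eigenvalues gives $\mu_l=\lambda_l$ for $l\le p$, and shows that $\sigma^2$ is the mean of $\lambda_{p+1},\ldots,\lambda_d$. Since $n<d$, we have $\lambda_d=0$, and hence $\lambda_{p+1}>\sigma^2$. If $p<m$, raising $\mu_{p+1}$ would lower $\ell_S$. So $p=m$.

If $\lambda_m=\lambda_{m+1}$, rotations in the $(m,m+1)$ plane leave $\ell_S$ unchanged. Local minimality of $L$ then forces equality in \eqref{mm}, so small rotations leave every $X_i^\T\Sigma^{-1}X_i$ unchanged. As $\mu_m\ne\mu_{m+1}$, every $X_i$ must be orthogonal to that plane. This contradicts $\lambda_m>0$.

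\medskip\noindent\textbf{\emph{Step II. Perturb one weight.}}
In the common eigenbasis, the numbers $\sum_{j\le m}X_{ij}^2/\lambda_j$ have mean $m$ over $i$. Fix an index $i$ for which this number, denoted by $a$, is at least $m$. Put $z=\Sigma^{-1/2}X_i$, so that $\sum_jz_j^2=a$ and $\sum_bz_b^2=d-a$.

Let $\Sigma_t=\cR_m(S+tX_iX_i^\T/n)$ and $g(t)=\log\det\Sigma_t$. By \eqref{mm}, $L(\Sigma_t)\le g(t)-(d/n)\log(1+t)$, with equality at $t=0$. The right side thus has a local minimum at zero, and $g''(0)\ge-d/n$. Differentiating the eigenvalues gives $g'(t)=X_i^\T\Sigma_t^{-1}X_i/n$. By \eqref{der},
\begin{equation}\label{second}
nd\ge-n^2g''(0)=a^2+2\sum_{j\le m<b}\kappa_{jb}z_j^2z_b^2+\frac{(d-a)^2}{d-m}.
\end{equation}

We have $z_b=0$ when $\lambda_b=0$, and $X_i^\T S^+X_i\le n$, where $S^+$ is the pseudoinverse. Hence $a\le n$ and $\sum_{b:\lambda_b>0}z_b^2\sigma^2/\lambda_b\le n-a$. From $x+1/x\ge2$,
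\[
\sum_bz_b^2\lambda_b/\sigma^2\ge2(d-a)-(n-a)\ge d-a .
\]
That is, $\sum_bz_b^2(\lambda_b-\sigma^2)\ge0$. The inequality $(1-x)^{-1}\ge1+x$ for $x<1$ gives $\kappa_{jb}\ge1+(\lambda_b-\sigma^2)/(\lambda_j-\sigma^2)$. So $\sum_b\kappa_{jb}z_b^2\ge d-a$ for every $j$. Substituting in \eqref{second} and using $m\le a<d$,
\[
nd\ge d^2-(d-a)^2\Big(1-\frac1{d-m}\Big)\ge d^2-(d-m)^2+(d-m).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm5}}
\begin{proof}
(i) The nonzero eigenvalues of $K$ and $S(\one)$ coincide. Lemma \ref{l4} applies with $z_0=(1+c/2)\lambda_{m+1}$, where $c$ is the gap constant. The singular value decomposition of $YN^{-1/2}$ gives
\[
\cF(N)=\frac nd(N-N\cC_0N)+\frac{d-m}{d}\,\frac{N\cC_1N}{n^{-1}\tr(N\cC_1)} .
\]
At $N=I$, the denominator equals $\sum_{b>m}\lambda_b/(nz_0)$ and is bounded below. So $\cF$ is tame. As $\tr\{\cF(I)\}=n$, Assumption \ref{a1} holds.

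In the eigenbasis of $S=S(\one)$, the matrix $S\hO$ is diagonal, with $m$ entries equal to one followed by the numbers $\lambda_b/\sigma^2$. By \eqref{der},
\[
\mathrm{df}=\frac{m(m+1)}2+\sum_{j\le m<b}\kappa_{jb}\frac{\lambda_b}{\sigma^2}+\frac1{d-m}\sum_{b>m}\frac{\lambda_b^2}{\sigma^4}.
\]
The last term is at most $\lambda_{m+1}/\sigma^2\le Cd/n$. Now \eqref{df} gives \eqref{spike} and $\hat\rho\ge0$.

Suppose that $\rho<1$, and let $\Sigma'\in\mathcal M$ be close to $\hS(r^*)$. The vector with entries $Y_i^\T\Sigma'^{-1}Y_i/d$ is then close to $\Phi(r^*)\propto r^*$. By Theorem \ref{thm1}, the iteration started at $\Sigma'$ converges to $\hS(r^*)$ up to scale. The function $L$ is scale invariant. By \eqref{mm} and the optimality of $\cR_m$, it does not increase along the iteration. Hence $L\{\hS(r^*)\}\le L(\Sigma')$. Finally, if $\|\Sigma\|_2\log n=o\{\tr(\Sigma)\}$, the Hanson--Wright inequality gives $\dist(r^{(0)},\one)\to0$ in probability, and \eqref{rate} gives convergence.

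(ii) Since $m/n\le m(2d-m)/(nd)$, eventually $n-m\ge cn$ and $d-m\ge cd$. W.h.p.\ $\|U\|_2\le C\sqrt d$ and $s_m(BF)\ge c\sqrt n\,s_m(B)$. Thus $\lambda_{m+1}\le Cd/n$ w.h.p., and $n\lambda_m/d\to\infty$ in probability.

Let $P_F$ project onto the row space of $F$, and $\Pi$ onto the leading $m$ eigenvectors of $K$. Wedin's bound gives $\|\Pi-P_F\|_2=o_p(1)$. Therefore, w.h.p.,
\[
\Big(n\sum_{b>m}\lambda_b\Big)^{1/2}=\|Y(I-\Pi)\|_F\ge\|(I-P_B)U(I-P_F)\|_F-\sqrt n\,\|U\|_2\|\Pi-P_F\|_2\ge c\sqrt{nd}.
\]
This verifies both eigenvalue conditions. Since $\sigma^2\le\lambda_{m+1}=o_p(\lambda_m)$, we have $\kappa_{jb}\to1$ uniformly in $j$ and $b$. Also $\sum_{b>m}\lambda_b/\sigma^2=d-m$. By \eqref{spike}, $\hat\rho=\{m^2+2m(d-m)\}/(nd)+o_p(1)$, which tends to $\rho$.
\end{proof}

\end{document}
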